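# Submodular Maximization with a Linear Optimization Oracle: Ratio α Costs $2^{\Theta(\alpha^2 n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Filtered search reaches any prescribed approximation ratio $\alpha$ for submodular maximization under any down-monotone constraint, using heuristics that optimize modular functions over the constraint. We determine the worst-case price of such a guarantee when the constraint is accessed only through an oracle for this linear problem. For a non-negative submodular function on $n$ elements that can be evaluated on every subset, ratio $\alpha$ is attainable in randomized time $2^{O(\alpha^2n)}\mathrm{poly}(n)$. Once $\alpha^2n$ exceeds a constant, $2^{\Omega(\alpha^2n)}$ oracle calls are necessary. The best polynomial-time ratio is therefore of order $\sqrt{\log n/n}$. We also find the exponent, up to a constant factor, for oracles of every approximation quality. For every fixed ratio $\alpha<1$ and submodularity ratio $\gamma<1$, we find the optimal base of the exponential exactly. It is attained by blind sampling, so the heuristic does not improve it. For submodular functions, an exact heuristic improves the base at every $\alpha\in(0,1)$. The cost of search thus jumps at $\gamma=1$.

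## 1 Introduction

Many selection problems in machine learning, such as summarization and sensor placement, ask for a feasible set that maximizes an objective with diminishing returns. Let $U=\{1,\dots,n\}$, and write $g(i|S)=g(S\cup\{i\})-g(S)$. The function $g$ is submodular if $g(i|S)\ge g(i|T)$ whenever $S\subseteq T$ and $i\notin T$. We study the problem

$$\text{maximize } g(S)\quad\text{subject to } S\in\mathcal F, \tag{1}$$

where $g\ge0$ and the family $\mathcal F\neq\emptyset$ is *down-monotone*, i.e. closed under subsets. The objective need not be monotone. We fix an optimal set $S^*$ and put $g^*=g(S^*)$. An $\alpha$-approximation is a feasible set of value at least $\alpha g^*$.

Chen et al. (2015) introduced filtered search (FS), which solves (1) to any ratio $\alpha$ that the user chooses. FS treats all constraints alike. It needs only a *critically admissible* (CA) heuristic, which bounds the maximum of a modular function over the feasible extensions of a set. It also accepts approximate heuristics, and objectives that have only a submodularity ratio $\gamma$.

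These guarantees concern solution quality. They leave open the other half of the trade-off: how much time must a given $\alpha$ cost, and how much of that time can the heuristic save? We answer these questions for all three settings. We model the heuristic as an oracle for the underlying linear problem (Definition 1) and take the worst case over $g$ and $\mathcal F$. Up to polynomial factors, the optimal randomized cost is as follows.

| Objective | Oracle | Optimal cost | Theorems |
|---|---|---|---|
| submodular | exact | $\exp(\Theta(\alpha^2n))$ | 1–3 |
| submodular | $\beta$-approximate, $\beta\ge\alpha$ | $\exp\big(\Theta\big(\frac{\alpha^2n}{\beta}\min\{\frac1\beta,\ln\frac{e\beta}{\alpha}\}\big)\big)$ | 2, 3 |
| submodular | $\beta$-approximate, $\beta\le\alpha$ | $\exp(\Theta(\alpha n))$ | 2, 3 |
| ratio $\gamma<1$ | any quality | $\big(1+p(1-p)^{(1-p)/p}+o(1)\big)^n$, where $p=1-(1-\alpha)^{1/\gamma}$ | 4 |

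In the first three rows the constants are absolute, $\alpha$ and $\beta$ may depend on $n$, and $g$ may be evaluated on infeasible sets. In the last row $\alpha,\gamma\in(0,1)$ are fixed.

Our main algorithm makes one pass over the ground set and keeps each element with a probability that *decreases* as its positive marginal value grows. The retained marginals form a modular lower bound on $g$, which the oracle then maximizes. The same pass shows that a normalized monotone submodular function can be approximated on all sets within a factor $\sqrt{n/\ln n}$ in randomized polynomial time. This improves the $O(\sqrt n\log n)$ factor of Goemans et al. (2009) and meets the lower bound of Svitkina and Fleischer (2011).

The guarantee of FS degrades continuously with $\gamma$, but the cost of search does not. For small $\alpha$, the exponent is linear in $\alpha$ for every $\gamma<1$ and quadratic for submodular functions. Theorem 5 shows that there is a jump at every $\alpha\in(0,1)$.

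## 2 The Sampled Filter Framework

For a vector $w$ and a set $X$, let $w(X)=\sum_{i\in X}w_i$. Let $[i]=\{1,\dots,i\}$.

**Definition 1 Heuristic oracle.** *Let $0<\beta\le1$. A $\beta$-oracle for $\mathcal F$ receives a set $S\subseteq U$ and weights $w\in\mathbb R_{\ge0}^U$. If $S\notin\mathcal F$, it reports that $S$ is infeasible. Otherwise it returns $X\subseteq U\setminus S$ with $S\cup X\in\mathcal F$ and $w(X)\ge\beta\,h_{\mathcal F}(S,w)$, where*

$$h_{\mathcal F}(S,w)=\max\{w(X'):X'\subseteq U\setminus S,\ S\cup X'\in\mathcal F\}. \tag{2}$$

*The oracle is exact if $\beta=1$.*

The tight CA heuristic of Chen et al. is (2) with $w_i=\max\{g(i|S),0\}$. Their relaxed heuristics correspond to $\beta<1$. A call with $w=0$ is a *feasibility test*.

Algorithms see $\mathcal F$ only through the oracle. They may be randomized, and must succeed with probability at least $2/3$. Oracle calls, evaluations of $g$ and arithmetic operations take unit time.

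**Remark.** FS is far from optimal in this model. Take $\mathcal F=2^U$ and $g(S)=\min\{|S|,t\}$, with $t=\lceil\alpha n\rceil-1$. Under any CA heuristic $h$, a state with $|S|<t$ has priority $g(S)+\alpha h(S)\ge\alpha n$, whereas a terminal state has priority at most $t$. So FS expands all sets of size less than $t$. For a small fixed $\alpha$ there are $2^{\Omega(\alpha\log(1/\alpha)n)}$ of them.

Our method is Algorithm 1. We call lines 5–10 the *filter with scale $v$*.

```
Algorithm 1  Sampled filter search
 1: Input: α ≤ 1/16, g, a heuristic oracle
 2: T = best of ∅ and the feasible singletons;  M = g(T)
 3: if M = 0 or α ≤ 1/n then return T
 4: for each v = M(6/5)^j ≤ nM, j = 0,1,2,...,
    repeat ⌈12 n² exp(4α²n)⌉ times:
 5:     R = ∅;  w = 0;  θ = v/(9αn)
 6:     for i = 1,...,n do
 7:         d_i = g(i|R)
 8:         if d_i > 0 then, with probability 3α·min{1, θ/d_i},
 9:             R = R ∪ {i};  w_i = d_i        // accept i
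10:     end for
11:     X = Oracle(∅, w)
12:     if g(X ∩ R) > g(T) then T = X ∩ R
13: return T
```

### 2.1 Modular Lower Bounds

We first recall four standard facts.

**Lemma 1** (Edmonds, 1970; Nemhauser et al., 1978). *Let $g$ be submodular.*

*(a) Let $R\subseteq U$ and $w_i=g(i|R\cap[i-1])$ for $i\in R$. Then $g(T)\ge g(\emptyset)+w(T)$ for all $T\subseteq R$, with equality for $T=R$.*

*(b) For all $A,R\subseteq U$, $g(R\cup A)-g(R)\le\sum_{i\in A\setminus R}g(i|R)$.*

**Lemma 2** *Let $g$ be non-negative and submodular.*

*(a)* (Buchbinder et al., 2014) *If a random set $R$ contains each element with probability at most $a$, not necessarily independently, then $\mathbb E\,g(A\cup R)\ge(1-a)g(A)$ for every fixed $A$.*

*(b)* (Feige et al., 2011) *A uniformly random subset of $X$ has expected value at least $\frac14\max_{T\subseteq X}g(T)$.*

We also use the following form of Markov's inequality. For $V>0$ and $c,\delta\ge0$,

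$$Z\le V\ \text{ and }\ \mathbb EZ\ge(c+\delta)V\quad\Longrightarrow\quad\Pr(Z\ge cV)\ge\delta. \tag{3}$$

The next lemma is the core of the upper bound. The acceptance rule keeps $g(R)$ small, so $R$ cannot absorb the value of a target set. At the same time, forcing the acceptance of an element costs an amount of log-probability at most proportional to the weight gained.

**Lemma 3** *Let $g$ be non-negative and submodular, and let $0<\alpha\le1/16$. Let $O\subseteq U$ have value $V=g(O)>0$, and suppose that $g(\{i\})\le V$ for all $i\in O$. If $5V/6\le v\le V$, then the filter with scale $v$ satisfies*

$$\Pr\big(g(\emptyset)+w(O)\ge\alpha V\big)\ \ge\ \frac{\alpha}{6n}\,e^{-4\alpha^2n}.$$

**Proof:** Let $\mathcal E$ be the event in the statement. We may assume $g(\emptyset)<\alpha V$.

We compare the filter with an auxiliary process that knows $O$. Call step $i$ *boosted* if $i\in O$, $d_i>0$, and $g(\emptyset)+w(O)<\alpha V$ just before the step. The auxiliary process accepts with probability $3\alpha$ at boosted steps and follows the filter at all other steps. Let $Q$ be its law, and let $q=Q(\mathcal E)$. Let $I$ be the random set of boosted steps.

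*Step 1: $q\ge\alpha/6$.* All expectations in this step are under $Q$. For $i\in O$ we have $d_i\le g(\{i\})\le V$. Boosting stops when the target is reached, so

$$g(\emptyset)+\mathbb E\,w(I)\le(\alpha+q)V. \tag{4}$$

A step that is not boosted adds at most $3\alpha\theta=v/(3n)$ to $w(U)$ in conditional expectation. Since $g(R)=g(\emptyset)+w(U)$ at the end of the pass,

$$\mathbb E\,g(R)\le(1/3+\alpha+q)V.$$

Every element is accepted with probability at most $3\alpha$. By Lemma 2(a), the variable $Y=g(R\cup O)-g(R)$ therefore satisfies

$$\mathbb EY\ge(2/3-4\alpha-q)V. \tag{5}$$

If $\mathcal E$ fails, then every $i\in O$ with $d_i>0$ is boosted. Lemma 1(b) and diminishing returns then give $\sum_{i\in I}d_i\ge Y$. In every run, $Y\le g(O)-g(R\cap O)\le V$. Hence

$$\sum_{i\in I}d_i\ge Y-V\,\mathbf 1_{\mathcal E}. \tag{6}$$

Both $d_i$ and the event $i\in I$ are determined before step $i$. Thus $\mathbb E\,w(I)=3\alpha\,\mathbb E\sum_{i\in I}d_i$. Combining this with (4)–(6) and $\alpha\le1/16$, we get

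$$\alpha+q\ \ge\ 3\alpha\,(2/3-4\alpha-2q)\ \ge\ 5\alpha/4-6\alpha q .$$

So $q\ge\alpha/(4+24\alpha)\ge\alpha/6$.

*Step 2: change of measure.* Fix a sequence of decisions that is possible under $Q$. Rejection at a boosted step is at least as likely in the filter as under $Q$. Acceptance at a boosted step is less likely by the factor $\max\{1,d_i/\theta\}$.

Note that $V/\theta\le54\alpha n/5\le n$. The last boosted acceptance therefore contributes a factor of at most $n$. The earlier ones have total weight less than $\alpha V$. Since $\max\{1,x\}\le e^{x/e}$ for $x\ge0$, together they contribute at most

$$\exp\Big(\frac{\alpha V}{e\theta}\Big)\le\exp\Big(\frac{54}{5e}\alpha^2n\Big)\le e^{4\alpha^2n}.$$

Summing over the sequences in $\mathcal E$ gives $\Pr(\mathcal E)\ge q\,e^{-4\alpha^2n}/n$. ■

### 2.2 Approximation Bound and Running Time

**Theorem 1** *Let $g$ be non-negative and submodular on $2^U$, and let $\alpha\le1/16$. With a $\beta$-oracle, Algorithm 1 returns an $\alpha\beta$-approximation with probability at least $2/3$. It uses time $e^{4\alpha^2n}\mathrm{poly}(n)$ and polynomial space.*

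**Proof:** A non-negative submodular function is subadditive, so $M\le g^*\le nM$. This justifies line 3. It also shows that some scale in line 4 satisfies $5g^*/6\le v\le g^*$.

All subsets of $S^*$ are feasible, so Lemma 3 applies to $O=S^*$. As $\alpha>1/n$, with probability at least $1-e^{-2}$ some repetition has $g(\emptyset)+w(S^*)\ge\alpha g^*$. In that repetition $X\cap R$ is feasible, and Lemma 1(a) gives

$$g(X\cap R)\ge g(\emptyset)+w(X)\ge g(\emptyset)+\beta w(S^*)\ge\alpha\beta g^*.\qquad■$$

For $\alpha>1/16$, exhaustive search already takes time $2^{O(\alpha^2n)}\mathrm{poly}(n)$. Theorem 5 gives a better bound in that range.

The filter never looks at $\mathcal F$, so one list of weight vectors serves all constraints at once.

**Corollary 1** *Let $g$ be monotone and submodular with $g(\emptyset)=0$, and let $1/n\le\alpha\le1/16$. In time $e^{4\alpha^2n}\mathrm{poly}(n)$ one can compute a list $\mathcal W$ of non-negative vectors such that, with probability at least $2/3$,*

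$$\alpha\,g(S)\le\max_{w\in\mathcal W}w(S)\le g(S)\qquad\text{for all }S\subseteq U.$$

**Proof:** Use all positive scales $g(\{i\})(6/5)^j$ with $i\in U$ and $1\le(6/5)^j\le n$. Run the filter $\lceil12n^3e^{4\alpha^2n}\rceil$ times at each scale.

Lemma 1(a) gives $w(S)\le g(S\cap R)\le g(S)$ for every output $w$. If $g(S)>0$, then $g(S)$ is within a factor $n$ of the value of the best singleton in $S$. So some scale meets the hypothesis of Lemma 3 for $O=S$, and the lower bound fails for $S$ with probability at most $e^{-2n}$. A union bound over the $2^n$ sets finishes the proof. ■

**Special cases.** For $\alpha=\sqrt{\ln n/n}$ and large $n$, Theorem 1 and Corollary 1 run in polynomial time. For $\alpha=o(1)$ they run in subexponential time. Rerunning Algorithm 1 with increasing values of $\alpha$, and keeping the best set, gives an anytime algorithm.

### 2.3 Relaxed Heuristics

A weak oracle can be put to better use than in Theorem 1. For $\alpha,\beta\in(0,1]$ define

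$$D=\max\{1,\beta/\alpha\},\qquad E(\alpha,\beta)=\frac{\alpha}{D}\,\min\Big\{\frac1\beta,\ \ln(eD)\Big\}. \tag{7}$$

In particular $E(\alpha,1)=\alpha^2$, and $E(\alpha,\beta)=\alpha$ when $\beta\le\alpha$.

**Theorem 2** *For non-negative submodular $g$ and a $\beta$-oracle, an $\alpha$-approximation can be found in randomized time $e^{O(E(\alpha,\beta)n)}\mathrm{poly}(n)$. If $g$ may be evaluated only on feasible sets, time $e^{O((\alpha/D)\ln(eD)\,n)}\mathrm{poly}(n)$ suffices.*

**Proof:** If $\alpha>1/16$, then $E(\alpha,\beta)\ge1/256$ and exhaustive search suffices. If $\alpha\le1/n$ or $g^*=0$, line 2 of Algorithm 1 suffices. Assume that none of these holds.

We prove the second claim first. Let $m=\lfloor1/(16\alpha)\rfloor\ge1/(32\alpha)$. Build disjoint feasible sets $X_1,\dots,X_m$ in turn. To obtain $X_j$, call the oracle with $S=\emptyset$, weight one on the unused elements and weight zero elsewhere, and keep the unused elements of its answer.

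Put $A=S^*\setminus\bigcup_jX_j$. Every $X_j$ has at least $\beta|A|$ elements, so

$$|A|\le\min\{n,\ n/(\beta m)\}\le\min\{n,\ 32n/D\}. \tag{8}$$

By subadditivity, $g^*\le g(A)+\sum_jg(S^*\cap X_j)$. There are two cases.

Suppose that $g(A)<g^*/2$. Then some $j$ has $g(S^*\cap X_j)\ge8\alpha g^*$. By Lemma 2(b) and (3), a uniformly random subset of $X_j$ is an $\alpha$-approximation with probability at least $\alpha$.

Suppose that $g(A)\ge g^*/2$. If $A$ is empty, the empty set is good enough. Otherwise let $t=\lceil4\alpha|A|\rceil$. By Lemma 1(a), a uniform $t$-subset of $A$ has expected value at least $(t/|A|)g(A)\ge2\alpha g^*$. By (3), a uniform $t$-subset of $U$ is therefore an $\alpha$-approximation with probability at least

$$\alpha\binom{|A|}{t}\Big/\binom nt\ \ge\ \alpha\Big(\frac{|A|}{en}\Big)^{t}\ \ge\ \frac{\alpha}{en}\exp\Big(-128\,\frac{\alpha}{D}\ln(eD)\,n\Big).$$

The last step uses (8) and the fact that $x\ln(en/x)$ increases on $(0,n]$. Repeating both samplers, for every $j$ and every $t$, proves the second claim.

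If $D<16$, then $\ln(eD)\le4/\beta$, so the second claim implies the first. If $D\ge16$, we may instead run Algorithm 1 with parameter $\alpha/\beta=1/D$. Its exponent is $4n/D^2=4\alpha n/(D\beta)$. The faster of the two algorithms gives the first claim. ■

## 3 Limits of Critically Admissible Heuristics

Our lower bounds hide one feasible set behind a known family $\mathcal F_0$ of poor solutions. For $O\subseteq U$, let $\mathcal F_O=\mathcal F_0\cup2^O$.

**Definition 2 Revealing call.** *A call $(S,w)$ reveals $O$ if $S\subseteq O$ and either $S\notin\mathcal F_0$ or $\beta\,w(O\setminus S)>h_{\mathcal F_0}(S,w)$.*

**Lemma 4** *Fix $g$ and a down-monotone family $\mathcal F_0$. Let $O$ be a random set that always satisfies $g(T)<\alpha g(O)$ for all $T\in\mathcal F_0$. Suppose that every fixed call reveals $O$ with probability at most $\pi$. Then an $\alpha$-approximation algorithm needs at least $2/(3\pi)-1$ calls to a $\beta$-oracle in the worst case, even if it knows $g$.*

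**Proof:** Fix an exact oracle for $\mathcal F_0$. On a call that does not reveal $O$, its answer is also a valid answer of a $\beta$-oracle for $\mathcal F_O$. Let the oracle for $\mathcal F_O$ give this answer on all such calls.

Consider an algorithm that makes at most $q$ calls, and fix its random choices. Run it on $\mathcal F_0$ for at most $q$ calls. This run does not depend on $O$, and it agrees with the run on $\mathcal F_O$ unless one of its calls reveals $O$. If the runs agree and the output $T$ is an $\alpha$-approximation for $\mathcal F_O$, then $T\subseteq O$ and $T\notin\mathcal F_0$. In that case the call $(T,0)$ reveals $O$. The success probability is thus at most $(q+1)\pi$. ■

In the constructions below, elements left over by rounding belong to no feasible set and do not affect $g$.

**Theorem 3** *Let $D$ and $E$ be as in (7), and suppose that $\alpha n\ge124D$. Every $\alpha$-approximation algorithm needs at least $\frac23e^{E(\alpha,\beta)n/248}-1$ calls to a $\beta$-oracle. This holds even when $g$ is a known coverage function.*

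**Proof:** We use a hidden set of the kind considered by Bruggmann and Zenklusen (2019). Put

$$s=\lceil30D\rceil,\qquad k=\lfloor n/s\rfloor,\qquad r=\lceil\alpha k\rceil-1.$$

Then $k\ge n/(62D)$ and $\alpha k\ge2$. Hence $r\ge\alpha k/2\ge\alpha n/(124D)$.

Split the ground set into groups $U_1,\dots,U_k$ of size $s$. Let $g(S)$ be the number of groups that $S$ meets, and let $\mathcal F_0=\{S:g(S)\le r\}$. Let $O$ consist of one independent uniform element $o_j$ from each group. Then $\alpha g(O)=\alpha k>r$.

Fix a call $(S,w)$. If $g(S)\ge r/2$, then $\Pr(S\subseteq O)\le s^{-r/2}$.

Otherwise let $u=r-g(S)>r/2$, and let $J$ index the groups that $S$ misses. For $j\in J$, put $\xi_j=w_{o_j}/w(U_j)$, with $0/0=0$. These variables are independent, lie in $[0,1]$, and have mean at most $1/s$. If $S\subseteq O$, then

$$\beta\,w(O\setminus S)=\sum_{j\in J}\beta\xi_j\,w(U_j).$$

When $\sum_j\beta\xi_j\le u$, the right side is at most the total weight of the $u$ heaviest groups in $J$. Those groups can all be added to $S$ within $\mathcal F_0$. So the call can reveal $O$ only if $\sum_j\xi_j\ge\tau$, where $\tau=r/(2\beta)$.

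The mean $\mu$ of this sum satisfies $\mu\le k/s\le\alpha k/(30\beta)\le2\tau/15\le e^{-2}\tau$. By the Chernoff bound, the probability is at most $(e\mu/\tau)^\tau\le e^{-\tau}$.

In both cases the call reveals $O$ with probability at most

$$\exp\Big(-\frac r2\min\{\ln s,\ 1/\beta\}\Big)\le e^{-E(\alpha,\beta)n/248}.$$

Lemma 4 completes the proof. ■

Theorems 1–3 have the following consequence.

**Corollary 2** *For non-negative submodular objectives and an exact oracle, ratio $\alpha$ costs $2^{\Theta(\alpha^2n)}$, up to polynomial factors. Randomized polynomial time achieves ratio $C\sqrt{\ln n/n}$ for every constant $C$ and all large $n$. Polynomially many calls cannot achieve ratio $\omega(\sqrt{\ln n/n})$.*

## 4 Non-submodular Function Maximization

We use the version of the submodularity ratio (Das and Kempe, 2011) adopted by Chen et al. (2015).

**Definition 3 Submodularity ratio.** *A function $g\ge0$ has ratio $\gamma$ on $\mathcal F$ if*

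$$\sum_{i\in X}g(i|L)\ge\gamma\,\big[g(L\cup X)-g(L)\big] \tag{9}$$

*for all disjoint $L,X$ with $L\cup X\in\mathcal F$.*

Let $H$ be the binary entropy in nats. For $p\in(0,1)$ define

$$z(p)=e^{-H(p)/p}=p(1-p)^{(1-p)/p},\qquad B(p)=1+z(p),\qquad\rho(p)=z(p)/B(p).$$

Note that $\rho(p)<p$. If $t=\lfloor\rho(p)N\rfloor$ and $K=\lceil t/p\rceil$, then Stirling's formula gives $\binom Kt=z(p)^{-t}e^{o(N)}$ and $\binom Nt=B(p)^Nz(p)^{-t}e^{o(N)}$. Hence a uniform $K$-subset of $N$ elements contains a given $t$-set with probability

$$\binom Kt\Big/\binom Nt=B(p)^{-N}e^{o(N)}. \tag{10}$$

### 4.1 The Exact Cost for $\gamma<1$

**Theorem 4** *Fix $\alpha\in(0,1)$ and $\gamma\in(0,1]$, and let $p=1-(1-\alpha)^{1/\gamma}$.*

*(a) If $g$ has ratio $\gamma$ on $\mathcal F$, an $\alpha$-approximation can be found in randomized time $B(p)^n\mathrm{poly}(n)$. Only feasibility tests and values of feasible sets are used.*

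*(b) If $\gamma<1$, every $\alpha$-approximation algorithm needs $(B(p)-o(1))^n$ calls to an exact oracle. This holds even when $g$ is known, is monotone, satisfies $g(\emptyset)=0$, and has ratio $\gamma$ on all of $2^U$.*

**Proof of (a):** Assume $g^*>0$ and let $k=|S^*|$. Let $T_t$ be a uniform $t$-subset of $S^*$, and put $\Delta_t=g^*-\mathbb E\,g(T_t)$. Applying (9) with $L=T_t$ and $X=S^*\setminus T_t$ gives $\Delta_{t+1}\le(1-\gamma/(k-t))\Delta_t$. Therefore

$$\Delta_t\le g^*\exp\Big(-\gamma\sum_{j=k-t+1}^k\frac1j\Big)\le g^*\Big(1-\frac t{k+1}\Big)^\gamma.$$

Take $t=\min\{k,\lceil p(k+1)\rceil+1\}$. If $t=k$, then $T_t$ is optimal. Otherwise

$$\Delta_t\le(1-p)^\gamma\Big(1-\frac1{k+1}\Big)^\gamma g^*\le(1-\alpha)\Big(1-\frac\gamma{k+1}\Big)g^*.$$

Since $g^*-g(T_t)\ge0$, Markov's inequality shows that $T_t$ is an $\alpha$-approximation with probability at least $\gamma/(k+1)$.

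The algorithm repeatedly draws a set that contains each element independently with probability $\rho(p)$, and keeps the best feasible one. A draw is a $t$-subset of $S^*$ with probability $\binom ktz(p)^tB(p)^{-n}$, and it is then uniform among such subsets. As $pk\le t\le pk+3$,

$$\binom ktz(p)^t\ \ge\ (1-p)^{3/p}\binom ktp^t(1-p)^{k-t}\ =\ \Omega_p\Big(\frac1{k+1}\Big).$$

So $O(n^2)B(p)^n$ draws suffice. ■

For the lower bound we need an objective that is small whenever a single group of elements is neglected. A minimum over the groups has this property. After smoothing, it also satisfies (9). Define $\phi(a)=1-(1-a)^\gamma$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right.

**Lemma 5** *Fix $\gamma\in(0,1)$, $\delta>0$ and an integer $m$. Let $U$ be split into groups $U_1,\dots,U_m$, let $K\ge1$, and put $a(S)=\min_j|S\cap U_j|/K$. There are a number $c\in[0,1]$ and a monotone function $g$, with $g(\emptyset)=0$ and ratio $\gamma$ on $2^U$, such that*

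$$\phi(a(S))\ \le\ g(S)+c\ \le\ \phi(a(S)+\delta)+O(n/K^2).$$

*The implied constant depends only on $\gamma,\delta,m$.*

**Proof:** Let $0\le a\le b$ and $\tau\in(0,1]$. We claim that

$$\phi(a+\tau(b-a))-\phi(a)\ge\gamma\tau\,(\phi(b)-\phi(a)). \tag{11}$$

This is trivial if $a\ge1$. By monotonicity we may also assume $b\le1$. The function $\phi$ is convex on $[0,1]$, so the left side is at least $\tau(b-a)\phi'(a)$. Convexity also gives

$$\phi(b)-\phi(a)\le(b-a)\frac{\phi(1)-\phi(a)}{1-a}=\frac{(b-a)\phi'(a)}{\gamma},$$

which proves (11).

Let $\zeta$ be a random vector with a smooth density supported in $[0,\delta]^m$, and set

$$G(x)=\mathbb E\,\phi\big(\min_j(x_j+\zeta_j)\big).$$

The function $G$ is nondecreasing and smooth. Its second derivatives are bounded by some $C=C(\delta,m)$. The minimum is concave, so (11) gives $G(x+\tau y)-G(x)\ge\gamma\tau(G(x+y)-G(x))$ for $x,y\ge0$. Letting $\tau\to0$, we obtain

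$$\langle\nabla G(x),y\rangle\ge\gamma\,(G(x+y)-G(x)). \tag{12}$$

Write $x(S)=(|S\cap U_j|/K)_j$, and let $\lambda=C/((1-\gamma)K^2)$ and $c=G(0)$. Define

$$g(S)=G(x(S))-c+\lambda|S|.$$

For disjoint $L$ and $X$, Taylor's theorem and (12) give

$$\sum_{i\in X}g(i|L)\ \ge\ \langle\nabla G(x(L)),x(X)\rangle+(\lambda-C/K^2)|X|\ \ge\ \gamma\,[g(L\cup X)-g(L)],$$

because $\lambda-C/K^2=\gamma\lambda$. The remaining properties follow from the definition of $G$. ■

**Proof of Theorem 4(b):** Fix $p'\in(0,p)$ and $\delta>0$ with $p'+\delta<p$. Fix a large integer $b$. Split the ground set into $m=b^2$ groups of size $N=\lfloor n/m\rfloor$. Put $t=\lfloor\rho(p')N\rfloor$ and $K=\lceil t/p'\rceil$. Take $g$ from Lemma 5, and let

$$\mathcal F_0=\{S:\ |S\cap U_j|\le t\text{ for some }j\}.$$

Let $O$ consist of an independent uniform $K$-subset of each group. Then $g(O)\ge1-c$, while $g\le\phi(p'+\delta)-c+O(1/n)$ on $\mathcal F_0$. Since $\phi(p'+\delta)<\phi(p)=\alpha$, the hypothesis on values in Lemma 4 holds for large $n$.

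Fix a call $(S,w)$. Order each group with the elements of $S$ first and the others by decreasing weight. Let $P_j$ be the first $t$ elements of $U_j$. Call group $j$ *bad* if $|P_j\setminus O|>N/b$. We show that if the call reveals $O$, then fewer than $b$ groups are bad.

Suppose that the call reveals $O$ and that group $j$ is bad. Since $S\subseteq O$, we have $P_j\not\subseteq S$, and so $S\cap U_j\subseteq P_j$. The set $U\setminus(U_j\setminus P_j)$ thus contains $S$ and belongs to $\mathcal F_0$. In particular $S\in\mathcal F_0$, and $O$ must have strictly larger weight than this set. If $\omega_j$ is the smallest weight in $P_j\setminus S$, it follows that

$$w(U\setminus O)\ <\ w(U_j\setminus P_j)\ \le\ N\omega_j\ \le\ b\,w(U_j\setminus O).$$

The last inequality holds because group $j$ is bad. The numbers $w(U_j\setminus O)$ sum to $w(U\setminus O)$, so fewer than $b$ groups can satisfy this strict inequality.

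Let $u=\lfloor N/b\rfloor$. A given group is not bad with probability at most

$$\binom tu\binom K{t-u}\Big/\binom N{t-u}\ \le\ \exp\big(-(\ln B(p')-\varepsilon_b)N+o(N)\big),$$

where $\varepsilon_b\to0$ as $b\to\infty$. This follows from (10), Stirling's formula and the continuity of $H$.

The groups are independent. The call therefore reveals $O$ with probability at most

$$2^m\exp\big(-(m-b)(\ln B(p')-\varepsilon_b)N+o(n)\big)=\exp\big(-(1-1/b)(\ln B(p')-\varepsilon_b)n+o(n)\big).$$

Apply Lemma 4, and then let $b\to\infty$ and $p'\to p$. ■

For example, a $1/2$-approximation has optimal base $1.472\ldots$ when $\gamma=1/2$. The optimal base tends to $1.25$ as $\gamma\uparrow1$.

### 4.2 The Jump at $\gamma=1$

As $\gamma\uparrow1$, the optimal base tends to $B(\alpha)=1+\alpha/e+O(\alpha^2)$. For small $\alpha$, Theorem 1 shows that submodular functions are much easier. We now show that they are strictly easier at every ratio, and that the heuristic is responsible.

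**Theorem 5** *Fix $\alpha\in(0,1)$, and consider non-negative submodular functions on $2^U$.*

*(a) With feasibility tests only, the optimal cost of an $\alpha$-approximation is $(B(\alpha)+o(1))^n$.*

*(b) With an exact oracle, randomized time $(B(\alpha)-c_\alpha)^n\mathrm{poly}(n)$ suffices, for some $c_\alpha>0$.*

**Proof:** (a) The upper bound is Theorem 4(a) with $\gamma=1$. For the lower bound, let $t=\lfloor\rho(\alpha)n\rfloor$ and $K=\lceil t/\alpha\rceil$. Take $g(S)=|S|$, $\mathcal F_0=\{S:|S|<\alpha K\}$, and a uniform $K$-set $O$. A feasibility test reveals $O$ only if it names at least $t$ elements, all in $O$. The claim follows from (10) and the proof of Lemma 4.

(b) Write $z,B,\rho$ for the values at $\alpha$. Let $V=g^*>0$ and $k=|S^*|$. Choose $\varepsilon\in(0,1/2)$ with $e^{H(\varepsilon)}<B$. We can afford to enumerate all sets of size at most $\varepsilon n$ or at least $(1-\varepsilon)n$. So assume that $\varepsilon n<k<(1-\varepsilon)n$. As in Theorem 1, we can try $O(\log n)$ scales and assume that we know $v\in[V/2,V]$.

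*The algorithm.* Put $\theta=Cv/n$, with $C=C(\alpha)$ chosen below, and define

$$\hat g(S)=\min_{T\subseteq S}\big[g(T)+\theta|S\setminus T|\big].$$

This convolution is submodular (Lovász, 1983), and it can be evaluated in strongly polynomial time by submodular minimization (Schrijver, 2000). It satisfies $0\le\hat g\le g$ and $\hat g(\emptyset)=g(\emptyset)$, and its marginals are at most $\theta$.

In one trial, draw a set $R$ that contains each element independently with probability $\rho$. Set $w_i=\hat g(i|R\cap[i-1])$ for $i\in R$, and $w_i=0$ otherwise. Call the oracle with $S=\emptyset$ and the positive part of $w$. Let $X$ consist of the elements of positive weight in its answer. The candidates are $X$ and, if it is feasible, $R$. By Lemma 1(a),

$$g(X)\ge Z:=g(\emptyset)+w(R\cap S^*)\qquad\text{and}\qquad Z\le\hat g(R\cap S^*)\le V. \tag{13}$$

*Change of measure.* Let $\psi(x)=-H(x)-x\ln z$. This function is strictly convex, $\psi(0)=\psi(\alpha)=0$, and $\psi(x)/x\to-\infty$ as $x\downarrow0$. The relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(\rho)$ is $\ln B+\psi(x)$.

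Suppose that a trial would succeed with probability $\Omega(1)$ if each element $i$ were drawn independently with probability $q_i$. Chebyshev's inequality, applied to the log-likelihood ratio, shows that the actual trial succeeds with probability at least

$$B^{-n}\exp\Big(-\sum_i\psi(q_i)-O(\sqrt n)\Big).$$

It therefore suffices to find such $q_i$ with $\sum_i\psi(q_i)\le-\Omega(n)$. All implied constants depend only on $\alpha$.

For $i\in S^*$, let $\ell_i=g(i|S^*\cap[i-1])$. Optimality gives $\ell_i\ge g(i|S^*\setminus\{i\})\ge0$, and $g(\emptyset)+\ell(S^*)=V$. Put

$$A=\{i\in S^*:\ell_i>\theta\},\qquad\eta=\ell(A)/V.$$

Then $|A|\le2\eta n/C$. We choose $C$ in Case 1, independently of a small constant $\delta>0$ that is then chosen in Case 2.

*Case 1: $\eta\ge\delta$.* Let $\sigma=\min\{\alpha,1-\alpha\}/2$. Take $q_i=1$ on $A$, $q_i=\alpha-\sigma\eta$ on $S^*\setminus A$, and $q_i=0$ elsewhere. Then $R$ is feasible, and Lemma 1(a) gives

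$$\mathbb E\,g(R)\ge\big(\eta+(\alpha-\sigma\eta)(1-\eta)\big)V\ge(\alpha+\sigma\delta)V.$$

By (3), the trial succeeds with probability at least $\sigma\delta$.

By convexity, there is $\kappa=\kappa(\alpha)>0$ with $\psi(\alpha-x)\le-\kappa x$ for $0\le x\le\alpha/2$. If $C\ge4/\varepsilon$, then $k-|A|\ge\varepsilon n/2$, and so

$$\sum_i\psi(q_i)\le\eta n\Big(\frac{2\ln(1/z)}C-\frac{\varepsilon\kappa\sigma}2\Big).$$

Choose $C$ so large that the bracket is negative.

*Case 2: $\eta<\delta$.* Take $q_i=\alpha':=\alpha+(C+3)\delta$ on $S^*$, and $q_i=\delta$ elsewhere. For $T\subseteq S^*$, Lemma 1(a) and the definition of $\hat g$ give $\hat g(T)\ge g(\emptyset)+\ell(T\setminus A)$. Conditioning on $R\cap S^*$ and applying Lemma 2(a), we get

$$\mathbb E\,\hat g(R)\ge(1-\delta)\,\alpha'\,(1-\eta)V\ge(\alpha'-2\delta)V.$$

Moreover $Z=\hat g(R)-w(R\setminus S^*)\ge\hat g(R)-\theta|R\setminus S^*|$. Hence $\mathbb EZ\ge(\alpha'-2\delta-C\delta)V=(\alpha+\delta)V$. By (3) and (13), the trial succeeds with probability at least $\delta$.

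Finally, for small $\delta$,

$$\sum_i\psi(q_i)\le n\big(\psi(\alpha')+\varepsilon\psi(\delta)\big).$$

Here $\psi(\alpha')=O(\delta)$, while $\psi(\delta)/\delta\to-\infty$. So the bracket is negative once $\delta$ is small enough. ■

## 5 Related Work

The closest earlier lower bound is due to Bruggmann and Zenklusen (2019). They hide a special feasible set from a linear optimization oracle, and show that polynomially many calls cannot beat ratio $n^{-1/2}$ by more than logarithmic factors. Theorem 3 follows their idea. It gives the right order of the exponent for all ratios, and it allows approximate oracles and calls that extend a given set.

On the algorithmic side, Goemans et al. (2009) approximate a monotone submodular function everywhere, within $O(\sqrt n\log n)$, by the square root of a modular function. One oracle call then gives ratio $\Omega(1/(\sqrt n\log n))$. Related sketches appear in Badanidiyuru et al. (2012) and Cohavi and Dobzinski (2017). Svitkina and Fleischer (2011) prove that polynomially many value queries cannot give an everywhere approximation within $o(\sqrt{n/\ln n})$, even for monotone functions. Corollary 1 matches this bound. Unlike the construction of Goemans et al., it is randomized, and its output need not be submodular. It can also be read as an inner approximation of a polymatroid by few points, a question studied for general convex bodies by Barvinok (2014).

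Nemhauser and Wolsey (1978) show that partial enumeration followed by greedy is optimal, in the value oracle model, for monotone functions under a fixed cardinality constraint. Sakaue and Ishihata (2018) accelerate best-first search for monotone functions under a knapsack constraint. Harshaw et al. (2019) show that $1-e^{-\gamma}$ is the limit of polynomially many value queries for monotone functions of ratio $\gamma$ under a cardinality constraint. These results concern specific known constraints, to which our lower bounds do not apply.

The function $B(p)$ is the base of approximate brute force that Esmer et al. (2022) identified for subset minimization problems. Theorems 4(a) and 5(a) adapt that counting argument. The new part of Section 4 is that the linear oracle cannot lower this base when $\gamma<1$, and always can when $g$ is submodular.

## 6 Conclusion

We have determined the worst-case cost of a controllable approximation bound when a down-monotone constraint is accessed through linear optimization. For non-negative submodular objectives, an exact oracle lowers the exponent from order $\alpha n$ to order $\alpha^2n$, and no further. For every fixed submodularity ratio below one, the oracle does not change the optimal base.

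Two questions remain open. The first is the exact base for submodular objectives. The second concerns algorithms that, like FS, evaluate $g$ only on feasible sets. With an exact oracle, Theorems 2 and 3 place their exponent between $\Omega(\alpha^2n)$ and $O(\alpha^2\ln(e/\alpha)\,n)$.
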